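# Exact Coupling Thresholds for Self-Synchronizing Sensor Networks with Saturating Coupling and Arbitrary Constant Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the scalar, noise-free sensor network of Barbarossa and Scutari, allowing an arbitrary constant delay on each link. The coupling function is odd, strictly increasing, locally Lipschitz and bounded. For connected networks with symmetric weights, we determine two optimal critical gains. Above $K_U$, the network converges globally to a synchronized state whatever the delays. Below $K_L$, no choice of delays synchronizes it. Both gains are given by explicit conditions on cuts and depend on the nonlinearity only through its saturation level. Computing $K_U$ is NP-hard. For arbitrary directed graphs and given delays, we characterize the final value of every node and give a necessary and sufficient condition for synchronization. Finally, we identify the directed graphs that have a finite delay-independent critical gain for every set of measurements.

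## 1 Introduction

A sensor network without a fusion center has to form its estimate through exchanges between neighbors. Barbarossa and Scutari [1] proposed to place a first-order dynamical system in each node and to read the estimate from the derivative of its state. Their main theorem concerns connected networks with symmetric, instantaneous links. It gives a gain above which all derivatives converge to the maximum likelihood (ML) estimate, and a smaller gain below which no synchronized state exists. The two bounds do not match. Their conclusion reports convergence, with a bias, for small delays, and lists directed graphs among the open extensions.

Later work has followed two directions. The first keeps a saturating nonlinearity but assumes reciprocal, instantaneous links. In that setting, Aeyels and De Smet [2, 3] and Bürger, Zelazo and Allgöwer [4, 5] obtained exact conditions for synchronization and clustering; see also [6] for all-to-all coupling. The second direction allows delays but excludes saturation. Scutari, Barbarossa and Pescosolido [7] proved that a *linearly* coupled directed network synchronizes for all delays and measurements exactly when some node can reach all the others. Sandberg [8] had earlier treated a delayed nonlinear model with slopes bounded away from zero. On the abstract side, nonlinear Perron–Frobenius theory [9] applies to the undelayed system, and Lins [10] gave a subset criterion for a finite-dimensional monotone homogeneous map to have a nonempty bounded eigenspace.

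To our knowledge, exact thresholds were not known when saturation and delays occur together. The difficulty is that the two contributions of a link no longer cancel. The weighted average of the derivatives is then not conserved, and the final value is not known in advance. For bounded coupling functions satisfying **a1** below, our contributions are: i) the optimal delay-independent values of both critical gains, for connected networks with symmetric weights; ii) necessary and sufficient conditions for any directed graph and any given constant delays; iii) a characterization of the directed graphs whose upper critical gain is always finite.

Section 2 presents the model and Section 3 the estimation problem. Section 4 states the results, and Section 5 illustrates them. The proofs are in the Appendix.

## 2 Coupling mechanism

### 2.1 Delayed and directed links

The nodes form the set $V=\{1,\dots,N\}$, $N\ge2$, and evolve according to

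$$\dot\theta_i(t)=\omega_i+\frac{K}{c_i}\sum_{j=1}^N a_{ij}\,f\big[\theta_j(t-\tau_{ij})-\theta_i(t)\big],\qquad t\ge0. \tag{1}$$

The initial condition is any continuous function on $[-\tau,0]$, where $\tau=\max\tau_{ij}$. We always assume:

**a1** The function $f$ is odd, strictly increasing and locally Lipschitz.

**a2** $K>0$, $c_i>0$, $a_{ij}\ge0$ and $a_{ii}=0$. The delays $\tau_{ij}\ge0$ are finite constants, not necessarily symmetric.

Node $i$ *hears* $j$ if $a_{ij}>0$; otherwise we set $\tau_{ij}=0$. A node $j$ is a *root* if from every node there is a chain, each member hearing the next, that ends at $j$. A set is *closed* if its nodes hear nobody outside it. The roots form a closed set, which is contained in every nonempty closed set. A *cut* is a nonempty proper subset of $V$.

For nonempty $S\subseteq V$, put

$$a_i(S)=\sum_{j\in S}a_{ij},\quad c(S)=\sum_{i\in S}c_i,\quad \bar\omega(S)=\frac{\sum_{i\in S}c_i\omega_i}{c(S)},\quad e(S)=\frac{\sum_{i\in S}a_i(S^c)}{c(S)}, \tag{2}$$

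with $e(V)=0$. We write $\omega^\star=\bar\omega(V)$, $f_{\max}=f(+\infty)$ and $\kappa=Kf_{\max}$. The change $(\boldsymbol\theta,\boldsymbol\omega)\to(-\boldsymbol\theta,-\boldsymbol\omega)$ preserves (1); we call it *sign symmetry*.

### 2.2 Network self-synchronization

**Definition 1** *The network* synchronizes *if there is a number $\lambda$ such that $\dot\theta_i(t)\to\lambda$ for every node and every initial condition. It* locks *if, in addition, $\boldsymbol\theta(t)-\lambda t\mathbf 1$ converges for every initial condition. A* locked state *is a solution of the form $\mathbf z+\lambda t\mathbf 1$.*

Synchronization is the global stability property defined in [1]. Locking is the stronger property that the proof in [1] establishes for large $K$.

## 3 Reaching the global ML estimate in the presence of delays

Suppose that node $i$ observes $x_i=b_i\xi+n_i$, with $b_i\ne0$ and independent centered Gaussian errors $n_i$ of variance $\sigma_i^2$. If $\omega_i=x_i/b_i$ and $c_i=b_i^2/\sigma_i^2$, then $\omega^\star$ is the ML estimate of $\xi$ [1].

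Delays generally move the common derivative away from $\omega^\star$. The correction in [7] relies on linearity, so we use an iterative one. Let $\lambda(\mu)$ be the common limit obtained when every $\omega_i$ is replaced by $\omega_i-\mu$. Each node can read this limit from its own state and update

$$\mu_0=0,\qquad \mu_{n+1}=\mu_n+\lambda(\mu_n). \tag{3}$$

Corollary 2 gives conditions under which $\mu_n\to\omega^\star$. The nodes need not know the delays.

## 4 Exact conditions for global asymptotic stability

Let $f$ be bounded. For a cut $S$ and a node $i\notin S$, define

$$r(S)=\bar\omega(S)-\kappa e(S),\qquad m_i(S)=\omega_i+\frac{\kappa}{c_i}\big[a_i(S)-a_i(S^c)\big]. \tag{4}$$

We call $S$ *splitting* at gain $K$ if

$$r(S)>\max\Big\{0,\ \max_{i\notin S}m_i(S)\Big\} \tag{5}$$

holds for $\boldsymbol\omega$ or for $-\boldsymbol\omega$.

For a connected network with symmetric weights, set

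$$K_U=\sup\{K>0:\ \text{some cut is splitting at gain }K\}, \tag{6}$$

with $\sup\emptyset=0$. For each cut and each sign, (5) is a system of linear inequalities in $K$. Thus $K_U$ is the largest right endpoint of finitely many explicit intervals. If $\omega^\star\ge0$, set

$$K_L=\frac1{f_{\max}}\max\left\{\max_{S\text{ cut}}\frac{-\bar\omega(S)}{e(S)},\ \max_{i\in V,\ \emptyset\ne S\subseteq V}\frac{\omega_i-\bar\omega(S)}{e(\{i\})+e(S)}\right\}. \tag{7}$$

If $\omega^\star<0$, apply (7) to $-\boldsymbol\omega$. Finally, let

$$\Gamma(\mu)=\frac1{f_{\max}}\max_{S\text{ cut}}\frac{|\bar\omega(S)-\mu|}{e(S)}.$$

**Theorem 1** *Assume **a1**–**a2**, with $f$ bounded, $a_{ij}=a_{ji}$ and the graph connected. Then:*

1. *At a given gain, the network synchronizes for every choice of delays if and only if no cut is splitting.*
2. *For $K>K_U$, the network locks for every choice of delays. No smaller nonnegative threshold has this property.*
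3. *For $K<K_L$, the network synchronizes for no choice of delays. For every $K>K_L$, it locks for some choice of delays.*
4. *$0\le K_L\le K_U\le\Gamma(0)$. If $\omega^\star=0$, then $K_L=K_U=\Gamma(0)$.*

**Proof.** See Appendix B, which also proves the two corollaries. ∎

**Corollary 1** *Under the assumptions of Theorem 1 and with zero delays, the network synchronizes if and only if $K\ge\Gamma(\omega^\star)$, and the limit is then $\omega^\star$. It locks if and only if $K>\Gamma(\omega^\star)$.*

**Corollary 2** *Under the assumptions of Theorem 1, let $K>\max\{\Gamma(0),\Gamma(\omega^\star)\}$. For any delays, every run in (3) locks, and $\mu_n$ converges monotonically to $\omega^\star$.*

**Remark 1.** Corollary 1 closes the gap between the bounds of [1, Theorem 1]. It is essentially the known cut condition of [3, 4], and we include it to show that Theorem 1 contains that result.

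**Remark 2.** Condition (5) describes the worst delays. Links inside $S$ are instantaneous, so the mean derivative in $S$ is at least $r(S)$. Links inside $S^c$ are so slow that each node there sees its own group far behind, and is held back by it.

For directed graphs, or for given delays, the averages in (4) must be replaced. For nonempty $S$, $i\in S$ and $\mathbf z\in\mathbb R^S$, let

$$F_i^{S,\pm}(\mathbf z,\lambda)=\omega_i\pm\frac{\kappa}{c_i}a_i(S^c)+\frac K{c_i}\sum_{j\in S}a_{ij}f(z_j-z_i-\lambda\tau_{ij}),$$

and define

$$\begin{aligned}\rho^-(S)&=\sup\{\lambda:\ \exists\,\mathbf z\ \text{with}\ F_i^{S,-}(\mathbf z,\lambda)\ge\lambda\ \text{for all } i\in S\},\\ \rho^+(S)&=\inf\{\lambda:\ \exists\,\mathbf z\ \text{with}\ F_i^{S,+}(\mathbf z,\lambda)\le\lambda\ \text{for all } i\in S\}.\end{aligned} \tag{8}$$

These numbers are finite. They are defined by static, finite-dimensional inequalities.

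**Theorem 2** *Assume **a1**–**a2**, with $f$ bounded. The directed graph is arbitrary. Then:*

1. *For every initial condition,*
$$\lim_{t\to\infty}\dot\theta_i(t)=\max_{S\ni i}\rho^-(S)=\min_{S\ni i}\rho^+(S).$$
2. *The network synchronizes if and only if $\rho^-(S)\le\rho^+(S^c)$ for every cut $S$.*
3. *If the graph has a root, the network locks if and only if all these inequalities are strict. The locked state is then unique up to a common additive constant.*
4. *Part 1 of Theorem 1 remains valid if $r(S)$ in (5) is replaced by the value of $\rho^-(S)$ for zero delays.*

**Proof.** See Appendix C. ∎

**Remark 3.** The numbers (8) are delayed analogues of the boundary Collatz–Wielandt numbers of Lins. For zero delays, part 3 is essentially an instance of [10, Theorem 3.1]. Part 2 also decides the case of equality, in which a rooted network synchronizes without having a locked state.

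Adapting the terminology of Morris [11], call a nonempty set $S$ *cohesive* if $a_i(S)\ge a_i(S^c)$ for all $i\in S$.

**Theorem 3** *Assume **a1**–**a2**. If $f$ is bounded, the following are equivalent:*

*(a) For every $\boldsymbol\omega$ there is a finite $K_0$ such that the network locks for all $K>K_0$ and all delays.*

*(b) For every $\boldsymbol\omega$ there is a gain at which the network synchronizes for all delays.*

*(c) The graph has a root, and every cohesive set contains a root.*

*If $f$ is unbounded, (a) and (b) are each equivalent to the existence of a root, and one may take $K_0=0$.*

**Proof.** See Appendix D. ∎

## 5 Performance

### 5.1 Cost of computing the thresholds

Let $\omega^\star\ge0$ and $\lambda=\max\{0,\max_i[\omega_i-\kappa e(\{i\})]\}$. By (7), $K\ge K_L$ exactly when

$$\sum_{i\in S}\big[c_i(\omega_i-\lambda)+\kappa a_i(S^c)\big]\ge0\quad\text{for all }S.$$

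This is a single minimum cut problem.

In contrast, *computing $K_U$ is NP-hard*. We reduce from Partition [12]. Given positive integers with sum $W$, create two twin nodes for each integer, with $c_i$ equal to that integer and $\omega_i=1$. Put $a_{ij}=c_i(2c_i+W+1)$ between twins and $a_{ij}=c_ic_j$ between other distinct nodes. Then $e(S)\ge c(S^c)$, and $S$ is splitting exactly when

$$\kappa e(S)<1\quad\text{and}\quad e(S)<\frac{a_i(S^c)-a_i(S)}{c_i}\ \ \text{for all }i\notin S.$$

If some $i\notin S$ has its twin in $S$, the last fraction is at most $c(S^c)$, so $S$ is not splitting. Otherwise $e(S)=c(S^c)$ and the fraction equals $c(S^c)+W+1-c(S)$. The second condition then reads $c(S)\le W$. Since $c(V)=2W$, we have $K_Uf_{\max}=1/W$ exactly when the integers can be divided into two groups of equal sum.

### 5.2 Effect of network topology

Every strongly connected graph satisfies condition (c). A root alone, which suffices for linear coupling [7], does not suffice under saturation.

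Take $f=\tanh$, $c_i=1$ and $\boldsymbol\omega=(1,0,0)$. Node 1 hears nobody. Nodes 2 and 3 hear node 1 with weight 1, and hear each other with weight 2 and delay 2. For $S=\{2,3\}$,

$$F_i^{S,+}(\mathbf 0,1/2)=K(1-2\tanh1)<0.$$

By Theorem 2, their limits are at most $1/2$ for every $K$, whereas $\dot\theta_1=1$.

### 5.3 Synchrony vs. desynchrony

With delays, raising the gain can destroy synchronization, so a single threshold does not suffice. Take $f=\tanh$, $c_i=1$, $\boldsymbol\omega=(1,2,2)$ and symmetric weights $a_{12}=a_{13}=1$, $a_{23}=20$. Our formulas give

$$K_L=1/23,\qquad \Gamma(\omega^\star)=1/3,\qquad K_U=1/2.$$

Now fix $\tau_{23}=\tau_{32}=1$ and set the other delays to zero.

- At $K=1/(20\tanh1)\approx0.066$, the functions $\theta_i(t)=t$ solve (1). The network locks, by Lemma 3 below.
- At $K=1/5$, we have $\dot\theta_1\ge3/5$. Also $\rho^+(\{2,3\})\le1/2$, because $2+1/5-4\tanh(1/2)<1/2$. The network does not synchronize.
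- For $K>1/2$, the network locks again.

## 6 Conclusion

For bounded monotone coupling on a connected symmetric network, both critical gains of [1] have exact counterparts that are valid for arbitrary constant delays. On directed graphs, synchronization is decided by the inequalities of Theorem 2, and a large gain overcomes all delays, for all measurements, exactly under condition (c). Vector observations, coupling noise and time-varying delays are not covered here.

# Appendix

## A Intermediate results

Write $h_{ij}=Ka_{ij}f/c_i$. We begin with a standard maximum principle of Razumikhin type [13].

**Lemma 1** *Let $w_i$, $i\in S$, be continuous on $[t_0-\tau,t_1]$ and differentiable on $(t_0,t_1]$, with $w_i\le M$ on $[t_0-\tau,t_0]$. Let $p\ge0$ be continuous. Suppose that $\dot w_i(t)\le p(t)$ whenever $w_i(t)\ge w_j(t-\tau_{ij})$ for all $j\in S$. Then $w_i(t)\le M+\int_{t_0}^tp$ on $[t_0,t_1]$.*

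**Proof.** For $\eta>0$, let $B(t)=M+\eta+\int_{t_0}^{\max(t,t_0)}(p+\eta)$. Suppose there is a first time $t>t_0$ at which some $w_i$ reaches $B$. Then $\dot w_i(t)\ge p(t)+\eta$. But $w_j(t-\tau_{ij})\le B(t-\tau_{ij})\le w_i(t)$ for all $j\in S$, a contradiction. Now let $\eta\to0$. ∎

Suppose that, for $i\in S$, $t\ge t_0$, constants $\beta_i$ and some $\epsilon\ge0$,

$$\dot x_i\le\beta_i+\epsilon+\sum_{j\in S}h_{ij}[x_j(t-\tau_{ij})-x_i],\qquad \dot y_i\ge\beta_i+\sum_{j\in S}h_{ij}[y_j(t-\tau_{ij})-y_i].$$

Since each $h_{ij}$ is nondecreasing, Lemma 1 gives the comparison inequality

$$x_i(t)-y_i(t)\le\max_{j\in S,\ s\in[t_0-\tau,t_0]}[x_j(s)-y_j(s)]+\epsilon(t-t_0). \tag{9}$$

In particular, the uniform distance between two solutions over a window of length $\tau$ never increases. Comparison with the zero function gives $|\theta_i(t)|\le\text{const}+t\|\boldsymbol\omega\|_\infty$, so solutions exist for all time.

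**Lemma 2** *Let $f$ be bounded. There is a vector $\boldsymbol\chi$, independent of the initial condition, such that $\dot{\boldsymbol\theta}(t)\to\boldsymbol\chi$. It is a 1-Lipschitz function of $\boldsymbol\omega$ in the maximum norm, and $\|\boldsymbol\chi\|_\infty\le\|\boldsymbol\omega\|_\infty$. Moreover, as $t\to\infty$,*

$$\chi_i=\omega_i+\sum_jh_{ij}\big[\theta_j(t)-\theta_i(t)-\chi_i\tau_{ij}\big]+o(1). \tag{10}$$

**Proof.** Step 1 adapts Kohlberg's invariant half-lines [14]. Step 3 is related to Ishikawa's argument for averaged iterations [15]. Note that $f$ is uniformly continuous and that $\dot{\boldsymbol\theta}$ is bounded.

*Step 1: average slopes.* By Brouwer's theorem, for each $n\in\mathbb N$ the system

$$v_i=\omega_i+\sum_jh_{ij}\big[n(v_j-v_i)-v_i\tau_{ij}\big] \tag{11}$$

has a solution $\mathbf v^n$ in a fixed cube. Along a subsequence, $\mathbf v^n$ tends to some $\boldsymbol\chi$. Substitute the line $n\mathbf v^n+t\boldsymbol\chi$ into (1). The argument of $h_{ij}$ becomes

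$$n(v^n_j-v^n_i)+t(\chi_j-\chi_i)-\chi_j\tau_{ij}.$$

If $\chi_j=\chi_i$, this differs from the argument in (11) by $(v_i^n-\chi_i)\tau_{ij}\to0$. Otherwise both arguments tend to the same infinite limit, uniformly in $t\ge0$. Hence the line satisfies (1) up to a uniform error $\epsilon_n\to0$.

By (9), every solution has $\limsup_{t\to\infty}\|\boldsymbol\theta(t)/t-\boldsymbol\chi\|_\infty\le\epsilon_n$. Thus $\boldsymbol\theta(t)/t\to\boldsymbol\chi$. The two bounds on $\boldsymbol\chi$ also follow from (9).

*Step 2: slopes over a fixed window.* We show that for every small $\epsilon>0$ there are $t_0\ge 0$ and $T>0$ such that

$$w_i(t):=\frac{\theta_i(t+T)-\theta_i(t)}T-\chi_i\quad\text{satisfies}\quad|w_i(t)|<3\epsilon\quad\text{for all } i \text{ and } t\ge t_0. \tag{12}$$

Put $u_{ij}(t)=\theta_j(t-\tau_{ij})-\theta_i(t)$ and $g_{ij}(t)=h_{ij}(u_{ij}(t))$, and let

$$G(t)=\sum_{i,j:\ \chi_j\ne\chi_i}\operatorname{sign}(\chi_j-\chi_i)\,g_{ij}(t).$$

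By Step 1 each term saturates, so $G$ converges. Let $6\epsilon$ be smaller than every nonzero $|\chi_j-\chi_i|$. Choose $t_0$ so that $G$ oscillates by at most $\epsilon$ on $[t_0,\infty)$. Then use Step 1 to choose $T$ so that $|w_i|\le\epsilon$ on $[t_0-\tau,t_0]$ for all $i$.

Suppose that $\|\mathbf w\|_\infty$ first reaches $3\epsilon$ at $t_1>t_0$. We have

$$u_{ij}(t+T)-u_{ij}(t)=T\big[\chi_j-\chi_i+w_j(t-\tau_{ij})-w_i(t)\big]. \tag{13}$$

On $[t_0,t_1]$, this has the sign of $\chi_j-\chi_i$ whenever $\chi_j\neq\chi_i$. Therefore, on that interval,

$$p(t):=\frac1T\sum_{i,j:\ \chi_j\ne\chi_i}|g_{ij}(t+T)-g_{ij}(t)|=\frac{G(t+T)-G(t)}T .$$

Now $\dot w_i=T^{-1}\sum_j[g_{ij}(t+T)-g_{ij}(t)]$. By (13), a term with $\chi_j=\chi_i$ is nonpositive when $w_i(t)\ge w_j(t-\tau_{ij})$. So Lemma 1 applies to $\mathbf w$ on each level set of $\boldsymbol\chi$, and likewise to $-\mathbf w$. It gives

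$$\|\mathbf w(t_1)\|_\infty\le\epsilon+\int_{t_0}^{t_1}p=\epsilon+\frac1T\int_0^T\big[G(t_1+s)-G(t_0+s)\big]ds\le2\epsilon .$$

This contradiction proves (12).

*Step 3: instantaneous slopes.* Fix a nonempty level set $C=\{j:\chi_j=\lambda\}$, and let $M=\max_{j\in C}\limsup_{t\to\infty}\dot\theta_j(t)$. Choose $i\in C$ and $t_n\to\infty$ such that $\dot\theta_i(t_n)\to M$ and every $u_{ij}(t_n)$ converges in $[-\infty,\infty]$.

Take $\epsilon$ and $T$ from (12). Choose $\delta_n\to0$ such that $\dot\theta_j\le M+\delta_n$ on $[t_n-T-\tau,\infty)$ for all $j\in C$. On $I_n=[t_n-T,t_n]$, put $q_n=M+\delta_n-\dot\theta_i\ge0$.

The oscillation of $u_{ij}$ on $I_n$ is bounded independently of $n$. If $u_{ij}(t_n)$ has an infinite limit, then $g_{ij}$ oscillates by $o(1)$ on $I_n$. If the limit is finite, then $j\in C$, the values of $u_{ij}$ on $I_n$ lie in a fixed compact set, and

$$u_{ij}(t_n)-u_{ij}(t)\le\int_t^{t_n}q_n,\qquad t\in I_n .$$

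Since $h_{ij}$ is nondecreasing and locally Lipschitz, there is a constant $L$ such that, uniformly on $I_n$,

$$q_n(t)=q_n(t_n)+\sum_j\big[g_{ij}(t_n)-g_{ij}(t)\big]\le o(1)+L\int_t^{t_n}q_n .$$

Gronwall's inequality gives $\sup_{I_n}q_n\to0$. The mean of $\dot\theta_i$ over $I_n$ therefore tends to $M$, and (12) yields $M\le\lambda+3\epsilon$. Hence $M\le\lambda$. Sign symmetry gives the matching lower bound, so $\dot{\boldsymbol\theta}\to\boldsymbol\chi$.

Finally, $\theta_j(t-\tau_{ij})=\theta_j(t)-\chi_j\tau_{ij}+o(1)$, and the terms with $\chi_j\ne\chi_i$ saturate. Uniform continuity then gives (10). ∎

The *spread* of a solution is $\max_i\theta_i(t)-\min_i\theta_i(t)$.

**Lemma 3** *Let $f$ be bounded. If some solution has bounded spread, the network locks.*

**Proof.** Bounded spread forces $\boldsymbol\chi=\lambda\mathbf 1$. By (10), any limit point of $\boldsymbol\theta(t)-\theta_1(t)\mathbf 1$ defines a locked state. By (9), $\mathbf y(t)=\boldsymbol\theta(t)-\lambda t\mathbf 1$ is then bounded for every solution.

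Choose $t_n\to\infty$ with $\mathbf y(t_n)\to\mathbf z$. By (10), $\mathbf z+\lambda t\mathbf 1$ is a locked state. Since $\dot{\mathbf y}\to\mathbf 0$, the convergence to $\mathbf z$ is uniform on $[t_n-\tau,t_n]$. Applying (9) from time $t_n$ gives $\mathbf y(t)\to\mathbf z$. ∎

Consequently, if $f$ is bounded and the network does not lock, every solution admits times $t_n\to\infty$ such that

$$z_i=\lim_n\big[\theta_i(t_n)-\min_j\theta_j(t_n)\big]\in[0,\infty]\ \text{ exists for all } i,\ \text{ and }\ S=\{i:z_i=\infty\}\ \text{is a cut}. \tag{14}$$

## B Proof of Theorem 1

Suppose that $\chi_i=\lambda$ on a set $S$. Multiply (10) by $c_i$ and sum over $S$. With $x_{ij}=\theta_j(t)-\theta_i(t)$, symmetry of the weights and oddness give

$$\begin{aligned}c(S)\big[\lambda-\bar\omega(S)\big]={}&K\sum_{i\in S,\,j\notin S}a_{ij}f(x_{ij}-\lambda\tau_{ij})\\&+K\sum_{i,j\in S,\ i<j}a_{ij}\big[f(x_{ij}-\lambda\tau_{ij})-f(x_{ij}+\lambda\tau_{ji})\big]+o(1).\end{aligned} \tag{15}$$

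The second sum is nonpositive if $\lambda\ge0$ and nonnegative if $\lambda\le0$. It vanishes when the delays are zero.

### B.1 Synchronization for all delays

Suppose that $\boldsymbol\chi$ is not constant for some delays. By sign symmetry we may assume $\lambda=\max_i\chi_i>0$. Let $S$ be the set where this maximum is attained. Then $x_{ij}\to-\infty$ for $i\in S$ and $j\notin S$, so (15) gives $\lambda\le r(S)$. For $i\notin S$, (10) gives $m_i(S)\le\chi_i<\lambda$. Thus $S$ is splitting.

Conversely, let $S$ satisfy (5), and choose $\lambda$ strictly between its two sides. Give zero delay to the links inside $S$. Then

$$\sum_{i\in S}c_i\dot\theta_i\ge c(S)\,r(S),$$

so $\chi_i>\lambda$ for some $i\in S$. Give the links inside $S^c$ a common delay $s$. Since $\lambda>0$ and $\lambda>m_i(S)$, we can take $s$ so large that

$$\omega_i+\frac{\kappa}{c_i}a_i(S)-\frac K{c_i}a_i(S^c)f(\lambda s)\le\lambda\qquad\text{for all }i\notin S .$$

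Apply (9) on $S^c$ with $x_i=\theta_i$, $y_i=\lambda t$ and $\beta_i=\omega_i+\kappa a_i(S)/c_i$. It gives $\chi_i\le\lambda$ on $S^c$, so the network does not synchronize. This proves part 1.

### B.2 The upper critical gain

Let $K>K_U$. By part 1 the network synchronizes, and by sign symmetry we may assume that its limit satisfies $\lambda\ge0$. Suppose it does not lock, and take $S$ from (14). Along $t_n$, (15) gives $\lambda\le r(S)$. For $i\notin S$, (10) gives

$$\lambda=\omega_i+\frac\kappa{c_i}a_i(S)+\sum_{j\notin S}h_{ij}(z_j-z_i-\lambda\tau_{ij}).$$

All arguments in this sum are finite. Hence $m_i(S)<\lambda$ if $a_i(S^c)>0$. If $a_i(S^c)=0$, then $m_i(S)=\lambda$, and $m_i(S)$ is nondecreasing in $K$.

Keep $\lambda$ fixed and lower $K$ slightly in (4), staying above $K_U$. All $m_i(S)$ remain at most $\lambda$. Since $e(S)>0$, $r(S)$ becomes strictly larger than $\lambda$. Thus $S$ is splitting, contrary to (6).

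Optimality of $K_U$ follows from (6) and part 1. This proves part 2.

### B.3 The lower critical gain

By sign symmetry, assume $\omega^\star\ge0$. Suppose that the network synchronizes to $\lambda$ for some delays. If $\lambda<0$, then (15) with $S=V$ gives $\lambda\ge\omega^\star$, which is impossible. So $\lambda\geq0$, and (10) and (15) give

$$\max\Big\{0,\max_i\big[\omega_i-\kappa e(\{i\})\big]\Big\}\le\lambda\le\min_{S\ne\emptyset}\big[\bar\omega(S)+\kappa e(S)\big]. \tag{16}$$

This implies $K\ge K_L$, which is the first claim of part 3. Together with part 2, it shows $K_L\le K_U$.

Taking $S=\{i\}$ in (7) shows $K_L\ge0$. A splitting cut has $|\bar\omega(S)|>\kappa e(S)$, so $K_U\le\Gamma(0)$. If $\omega^\star=0$, the ratio $\bar\omega(S)/e(S)$ changes sign when $S$ is replaced by $S^c$. Then (7) gives $K_L\ge\Gamma(0)$. This proves part 4 and, by part 2, completes part 3 when $\omega^\star=0$.

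Now let $\omega^\star>0$ and $K>K_L$. By (7), we can choose $\lambda$ so that both inequalities in (16) are strict. Run the network with zero delays, and let $S$ be the set where $\boldsymbol\chi$ is smallest. By (15), this smallest value is $\bar\omega(S)+\kappa e(S)>\lambda$. Hence, for large $t$, the vector $\mathbf z=\boldsymbol\theta(t)$ satisfies

$$\omega_i+\sum_jh_{ij}(z_j-z_i)>\lambda\qquad\text{for all }i .$$

The continuous function $s\mapsto\omega_i+\sum_jh_{ij}(z_j-z_i-\lambda s)$ tends to $\omega_i-\kappa e(\{i\})<\lambda$ as $s\to\infty$. It therefore equals $\lambda$ at some $s_i>0$. Give delay $s_i$ to every link heard by $i$. Then $\mathbf z+\lambda t\mathbf 1$ is a solution, and Lemma 3 shows that the network locks. ∎

### B.4 Proof of the corollaries

With zero delays, subtracting $\omega^\star t$ from all states reduces Corollary 1 to the case $\omega^\star=0$. A common limit is zero by (15). Theorem 1 settles every $K\ne\Gamma(0)$. At $K=\Gamma(0)$ no cut is splitting, so the network synchronizes. It does not lock, because (15) applied to a locked state would give $|\bar\omega(S)|<\kappa e(S)$ for every cut.

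For Corollary 2, assume $\omega^\star\ge0$ by sign symmetry. Since $\Gamma$ is convex, $K>\Gamma(\mu)$ for all $\mu\in[0,\omega^\star]$, and the corresponding runs lock. Equation (15) with $S=V$ shows that

$$0\le\lambda(\mu)\le\omega^\star-\mu,$$

and that $\lambda(\mu)=0$ only if $\mu=\omega^\star$. Thus $\mu_n$ is nondecreasing and stays in $[0,\omega^\star]$. The function $\lambda(\cdot)$ is continuous by Lemma 2, so it vanishes at the limit of $\mu_n$. That limit is therefore $\omega^\star$. ∎

## C Proof of Theorem 2

The functions $F_i^{S,\pm}$ are nonincreasing in $\lambda$. Hence, for any sequence $\mathbf z^n$,

$$F_i^{S,-}(\mathbf z^n,\lambda)\ge\lambda-o(1)\ \text{ for all }i\in S\quad\Longrightarrow\quad\rho^-(S)\ge\lambda . \tag{17}$$

Sign symmetry gives the corresponding statement for $\rho^+$.

### C.1 The limits and synchronization

If $F_i^{S,-}(\mathbf z,\lambda)\ge\lambda$ on $S$, apply (9) with $x_i=z_i+\lambda t$, $y_i=\theta_i$ and $\beta_i=\omega_i-\kappa a_i(S^c)/c_i$. This gives $\chi_i\ge\lambda$ on $S$. Using sign symmetry as well,

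$$\rho^-(S)\le\chi_i\le\rho^+(S),\qquad i\in S. \tag{18}$$

Fix $i$ and let $S=\{k:\chi_k\ge\chi_i\}$. For $k\in S$, (10) gives

$$\chi_i\le\chi_k=F_k^{S,-}(\boldsymbol\theta(t),\chi_k)+o(1)\le F_k^{S,-}(\boldsymbol\theta(t),\chi_i)+o(1).$$

By (17), (18) and sign symmetry,

$$\rho^-(\{k:\chi_k\ge\chi_i\})=\chi_i=\rho^+(\{k:\chi_k\le\chi_i\}). \tag{19}$$

This proves part 1.

If $\boldsymbol\chi$ is constant, (18) gives all the inequalities of part 2. Otherwise, (19) shows that the set where $\boldsymbol\chi$ is largest violates one of them. This proves part 2.

For part 4, repeat B.1 with two changes. In the first direction, removing the delays can only increase $F_i^{S,-}(\cdot,\lambda)$, because $\lambda>0$. So (10) and (17) show that the zero-delay value of $\rho^-(S)$ is at least $\lambda$. In the converse direction, (18) supplies the lower bound on $\boldsymbol\chi$ in $S$. No other step of B.1 uses symmetric weights.

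### C.2 Locking

Suppose that all the inequalities are strict. By part 2, the network synchronizes to some $\lambda$. If it does not lock, take $S$ from (14). All links between $S$ and $S^c$ saturate along $t_n$. Then (10) and (17) give $\rho^-(S)\ge\lambda\ge\rho^+(S^c)$, a contradiction.

Conversely, suppose that the network locks. Let $\mathbf z^*+\lambda t\mathbf 1$ be a locked state, and put $u^*_{ij}=z^*_j-z^*_i-\lambda\tau_{ij}$. By (18), $\rho^-(S)\le\lambda\le\rho^+(S^c)$ for every cut.

Suppose $\rho^-(S)=\lambda$. Choose pairs $(\mathbf z^n,\lambda_n)$ that are admissible in (8), with $\lambda_n\to\lambda$ and $\max_{i\in S}(z^n_i-z^*_i)=0$. Along a subsequence, $z_i^n-z_i^*\to w_i\in[-\infty,0]$. Set $w_j=-\infty$ outside $S$. At every node with $w_i=0$, passing to the limit gives

$$\sum_jh_{ij}(u^*_{ij}+w_j)\ge\lambda-\omega_i=\sum_jh_{ij}(u^*_{ij}).$$

Strict monotonicity forces $w_j=0$ for every $j$ heard by $i$. Thus $\{i:w_i=0\}$ is a nonempty closed subset of $S$, and $S$ contains every root. In the same way, $\rho^+(S^c)=\lambda$ would place every root in $S^c$. The two equalities cannot both hold, so $\rho^-(S)<\rho^+(S^c)$.

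The same argument shows that the difference of two locked states attains both its maximum and its minimum at every root. It is therefore constant. ∎

## D Proof of Theorem 3

### D.1 Necessity

Clearly (a) implies (b). Assume (b).

If there is no root, there are two disjoint nonempty closed sets. Put $\omega_i=1$ on the first and $\omega_i=0$ elsewhere, with zero delays and zero initial states. The two sets then have derivatives $1$ and $0$ for every $K$, contradicting (b). So the set $R$ of roots is nonempty.

Let $f$ be bounded, and suppose that a cohesive set $S$ is disjoint from $R$. Put $\omega_i=1$ on $R$ and $\omega_i=0$ elsewhere, with zero delays inside $R$. Then $\chi_i=1$ on $R$. Given any $K$, a sufficiently large common delay $s$ inside $S$ yields

$$F_i^{S,+}(\mathbf 0,1/2)=\frac K{c_i}\big[f_{\max}a_i(S^c)-f(s/2)a_i(S)\big]\le\frac12,\qquad i\in S .$$

By (18), $\chi_i\le1/2$ on $S$, again contradicting (b).

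### D.2 Sufficiency

Let $a_{\min}$ be the smallest positive weight and $d_{\max}=\max_ia_i(V)$. For $\delta,\eta\ge0$, define

$$D_0=0,\qquad D_{k+1}=D_k+\eta+f^{-1}\!\left(\frac{\delta+d_{\max}f(D_k+\eta)}{a_{\min}}\right),$$

as long as the argument of $f^{-1}$ is below $f_{\max}$.

Let $U$ be a nonempty closed set, and let $\mathbf z\in[-\infty,0]^U$ have maximum zero. Suppose that

$$\sum_{j\in U}a_{ij}f(z_j-z_i+\eta)\ge-\delta\qquad\text{whenever }z_i\text{ is finite}. \tag{20}$$

If $z_i\ge-D_k$ and $i$ hears $j$, then (20) gives $a_{ij}f(z_i-z_j-\eta)\le\delta+d_{\max}f(D_k+\eta)$. Hence $z_j\ge-D_{k+1}$. Following a shortest chain from a node with $z_i=0$, we obtain

$$z_j\ge-D_{N-1}\quad\text{for every root }j,\ \text{ provided }D_{N-1}\text{ is defined}. \tag{21}$$

*Bounded $f$.* Assume (c). Take $\eta=0$ and $\delta=\|\boldsymbol\omega\|_\infty\max_ic_i/K$. Both $f$ and $f^{-1}$ are continuous and vanish at zero. So $D_{N-1}$ is defined for all $K$ above a finite bound that does not depend on the delays. Fix such a $K$.

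We first show that the spread over $R$ is bounded. By sign symmetry, assume $\lambda=\max_{i\in R}\chi_i\ge0$. Let $\mathbf z\in[-\infty,0]^R$ be any limit point, as $t\to\infty$, of $(\theta_i(t)-\max_{j\in R}\theta_j(t))_{i\in R}$. A node with finite $z_i$ has $\chi_i=\lambda\ge0$, so (10) implies (20) with $U=R$. By (21), all entries of $\mathbf z$ are finite. This proves the claim.

Suppose that the full spread is unbounded, and fix a root $\ell$. Choose $t_n\to\infty$ along which every $\theta_i-\theta_\ell$ converges in $[-\infty,\infty]$, with at least one infinite limit. The set $S$ of nodes with infinite limits is disjoint from $R$, so it is not cohesive. Hence some $i\in S$ has

$$a_i(S^c)-a_i(S)\ge\gamma,$$

where $\gamma>0$ can be chosen to depend only on the weights, because there are finitely many sets. All links that $i$ hears from $S^c$ saturate with the same sign. By (10) and Lemma 2,

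$$\kappa\gamma/c_i\le|\chi_i-\omega_i|\le2\|\boldsymbol\omega\|_\infty .$$

This is impossible once $\kappa>2\|\boldsymbol\omega\|_\infty\max_ic_i/\gamma$. Lemma 3 then gives (a).

*Unbounded $f$.* Suppose that there is a root, and fix any $K>0$, any delays and any solution. Apply (9), with $t_0=\tau$, to the solution and its small time shifts. This shows that $\|\dot{\boldsymbol\theta}\|_\infty$ is bounded on $[0,\infty)$ by some $M$.

For $t\ge\tau$, the vector $\boldsymbol\theta(t)-\max_j\theta_j(t)\mathbf 1$ satisfies (20) with $U=V$, $\eta=M\tau$ and $\delta=(M+\|\boldsymbol\omega\|_\infty)\max_ic_i/K$. Every $D_k$ is defined. By (21) and sign symmetry, each root lies within $D_{N-1}$ of both the largest and the smallest state. Thus the spread is bounded, and so are all arguments of $f$ in (1).

Modify $f$ outside an interval containing these arguments, so that it becomes bounded and still satisfies **a1**. The solution is unchanged. By Lemma 3, its derivatives tend to a common value $\lambda$, and $\boldsymbol\theta(t)-\lambda t\mathbf 1$ converges. By (9), any two solutions of the original system remain at bounded distance, so $\lambda$ is the same for all of them. ∎
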